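# The gain margin of bearing-only formation control under persistence of excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much gain mismatch is tolerated by the bearing-only control law of Tang, Cunha, Hamel and Silvestre, for single integrators in $\mathbb R^d$ ($d\ge2$) on a connected undirected graph. The two ends of each edge use constant gains within a relative error $\varepsilon$ of a nominal gain $k$. We require local exponential stability, up to translation, of every desired formation that is bearing persistently exciting with window $T$ and mean level $\mu\le1/4$. On every graph with a cycle, the largest admissible $\varepsilon$ has the exact order $\sqrt\mu/(1+kT)$, with constants depending on the graph. For small $\mu$, an explicit bound involving the algebraic connectivity and the maximum degree is optimal on rings and complete graphs up to an absolute constant. The gains that work at every level of excitation are exactly those in detailed balance.

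## I. INTRODUCTION

Formation controllers are usually grouped by what the agents can sense: positions, displacements or distances [1], or only bearings. Constant bearings determine a formation up to translation and scale when the formation is bearing rigid [2]. Tang, Cunha, Hamel and Silvestre [3] showed that motion can take the place of rigidity. If the desired formation is bearing persistently exciting (BPE), their law recovers both shape and scale exponentially on any connected undirected graph, provided no collision occurs. The theory is developed further in [4]. Acyclic leader-follower graphs are treated in [5] and, with Riccati gains that prescribe the convergence rate, in [6].

The proof in [3] relies on the two ends of an edge reacting with the same gain. This symmetry is lost if, for example, an agent's sensors respond differently to different neighbors. For one fixed reference, a sufficiently small mismatch is harmless by continuity. That argument does not say how small the mismatch must be, or whether the restriction is real.

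The closest results on asymmetry concern static targets. With one-way sensing, the bearing Laplacian can have unstable eigenvalues [8], contrary to a conjecture in [7]. Inconsistent measurements can set distance-based and bearing-based formations in motion [9], [10]. In our setting every edge is sensed in both directions, the measurements are exact, and the desired trajectory remains a solution. For symmetric persistently excited systems with no graph structure, Chitour, Mason and Prandi [12] found the order of the worst decay rate. Such systems are never unstable.

Let $\varepsilon^*$ be the largest relative mismatch around a nominal gain $k$ under which all BPE references with window $T$ and mean level $\mu\le1/4$ remain locally exponentially stable up to translation. We prove the following.

1) On every connected graph, with algebraic connectivity $\lambda_2$ and maximum degree $\Delta$,
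$$\varepsilon^*\ \ge\ \varepsilon_0:=\frac{\sqrt{\mu\lambda_2/(2\Delta)}}{1+4\Delta kT}.\tag{1}$$

2) On every graph with a cycle, (1) is optimal up to a constant depending only on the graph. On rings and complete graphs the constant is absolute, for $\mu$ below an absolute threshold. The margin of a ring of $n$ agents is then of order $\sqrt\mu/(n(1+kT))$.

3) A set of gains stabilizes all BPE references if and only if it is in detailed balance, which is automatic on a tree. Otherwise some fixed shape is unstable at every sufficiently small positive speed of rotation.

The stability statements adapt a standard argument [11], [3]. The main contribution is the construction of the matching unstable formations.

Section II fixes the notation. Section III studies the linear error system and contains the constructions. Section IV derives the margin of the nonlinear closed loop. Section V works out an example, and Section VI concludes.

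## II. PRELIMINARIES ON GRAPHS AND BEARING LAPLACIANS

### A. Notation

For a unit vector $g$, let $\pi_g=I-gg^\top$. The planar rotation by $\psi$ is $R(\psi)$, and $\mathbf J=I_n\otimes R(\pi/2)$. We identify $\mathbb R^2$ with $\mathbb C$ when convenient, and with a fixed plane of $\mathbb R^d$. The mean of a periodic function is $\langle\cdot\rangle$.

We use the following facts from [13, Ch. II, §§1–2]. Let $A(z)$ be an analytic matrix family, and take a small circle enclosing only the eigenvalue $0$ of $A(0)$. The spectral projection $P(z)$ of the enclosed eigenvalues and their sum $f(z)$ are analytic near $0$, also when there are several parameters. If $0$ is semisimple, then
$$f'(0)=\operatorname{tr}\big(P(0)A'(0)\big),\qquad P'(0)=-P(0)A'(0)A^\#-A^\#A'(0)P(0).\tag{2}$$
Here $A^\#$ is the group inverse of $A(0)$, so $A(0)A^\#=A^\#A(0)=I-P(0)$.

### B. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ vertices, neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. Let $L$ be the Kronecker product of its Laplacian with $I_d$, and let $\lambda_2$ be the smallest positive eigenvalue of $L$. Recall that $L\le2\Delta I$.

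A *gain pattern* $K$ assigns two numbers $k_{ij},k_{ji}>0$ to each edge $\{i,j\}$. Its scalar Laplacian is given by $(L_K\xi)_i=\sum_{j\in\mathcal N_i}k_{ij}(\xi_i-\xi_j)$. Zero is a simple eigenvalue of $L_K$, with a positive left eigenvector, and the other eigenvalues have positive real part.

The pattern is *balanced* (in detailed balance) if there are $m_i>0$ with $m_ik_{ij}=m_jk_{ji}$ on every edge. By Kolmogorov's criterion [14, §1.5], this holds exactly when the product of the gains around each cycle is the same in both directions.

### C. Formation control

For a configuration $p\in\mathbb R^{dn}$ in which neighbors are distinct, put $p_{ij}=p_j-p_i$ and $g_{ij}=p_{ij}/\|p_{ij}\|$. The weighted bearing Laplacian is defined by
$$(B_K(p)x)_i=\sum_{j\in\mathcal N_i}k_{ij}\pi_{g_{ij}}(x_i-x_j).$$
For unit gains it is the usual bearing Laplacian $L_B(p)$, and $0\le L_B(p)\le L$. The *centered part* of $x\in\mathbb R^{dn}$ is the vector $\delta$ with $\delta_i=x_i-\frac1n\sum_jx_j$.

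## III. BEARING PERSISTENCE OF EXCITATION WITH UNEQUAL GAINS

This section concerns the linear system
$$\dot x=-B_K(p(t))\,x\tag{3}$$
along a given trajectory $p(t)$. For unit gains it is the error equation of the observer in [3, Theorem 1]. Since $B_K$ annihilates translations, the centered part of $x$ obeys a linear equation of its own.

### A. Dissipation in BPE formations

**Definition 1.** A trajectory $p(t)$ is *admissible* if it is $C^1$, has bounded velocity, and has edge lengths bounded above and away from zero. It is *$(T,\mu)$-BPE* if, in addition,
$$\frac1T\int_t^{t+T}L_B(p(s))\,ds\ \ge\ \mu L\qquad\text{for all }t\ge0.$$
It is *BPE* if this holds for some $T,\mu>0$.

This is the excitation condition of [3], whose constant is our $\mu T$. It holds whenever the mean of each $\pi_{g_{ij}}$ over each window is at least $\mu I$. For a planar trajectory it suffices to check this in the plane, since $\pi_{g_{ij}}$ is the identity on the orthogonal complement.

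**Lemma 1.** *Let $p$ be $(T,\mu)$-BPE and let all gains be at most $\bar k$. For a solution of (3) with centered part $\delta\ne0$, put $u=\|L_B^{1/2}\delta\|/\|\delta\|$. Then, for every $t$,*
$$\bar u:=\Big(\frac1T\int_t^{t+T}u^2\,ds\Big)^{1/2}\ \ge\ \frac{\sqrt{\mu\lambda_2}}{1+2\Delta\bar kT}.$$

*Proof.* The Cauchy–Schwarz inequality at each vertex gives $\|\dot\delta\|^2\le\|\dot x\|^2\le2\Delta\bar k^2\,\delta^\top L_B\delta$. Hence $y=\delta/\|\delta\|$ satisfies $\|\dot y\|\le\sqrt{2\Delta}\,\bar ku$, and $\|y(s)-y(t)\|\le\sqrt{2\Delta}\,\bar kT\bar u$ on the window. By Definition 1 and the triangle inequality in $L^2$,
$$\sqrt{\mu\lambda_2}\le\Big(\frac1T\int_t^{t+T}\|L_B(p(s))^{1/2}y(t)\|^2ds\Big)^{1/2}\le\bar u+2\Delta\bar kT\bar u.\qquad\blacksquare$$

### B. Rotating formations

**Definition 2.** A planar admissible trajectory $p$ is *destabilizing* for $K$ if $R(-\omega t)p_i(t)$, $i\in\mathcal V$, have a common period for some $\omega$, and (3) has a solution whose centered part grows exponentially.

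For a planar configuration $q$, define
$$M(q,\omega,\sigma)=(1-2\sigma)B_K(q)+\sigma L_K\otimes I_2+\omega\mathbf J .$$

**Lemma 2.** *Let $0<\mu\le1/4$, and suppose that $M(q,\omega,\sigma)$ has an eigenvalue with negative real part.*

*1) If $\sigma=0$ and $\omega=4\sqrt\mu/T$, then $p_i(t)=R(\omega t)q_i$ is $(T,\mu)$-BPE and destabilizing.*

*2) If $\sigma=2\mu$, then for any $T>0$ the same holds for $p_i(t)=R(\omega t+\alpha\sin\Omega t)q_i$, with suitable $\alpha$ and $\Omega$.*

*Proof.* 1) In the frame rotating at speed $\omega$, system (3) becomes $\dot y=-My$. On translations $M$ acts as $\omega\mathbf J$, so the unstable eigenvalue survives modulo translations. The mean of each $\pi_{g_{ij}}$ over a window has smallest eigenvalue $\frac12\big(1-\frac{\sin\omega T}{\omega T}\big)$. Since $\omega T\le2$, this is at least $(\omega T)^2/15\ge\mu$.

2) Choose $\alpha\in[0,\pi/2]$ with $\langle\sin^2(\alpha\sin t)\rangle=\sigma$. This is possible because the mean is $0$ at $\alpha=0$ and at least $1/2$ at $\alpha=\pi/2$. Then
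$$\langle\pi_{R(\alpha\sin t)g}\rangle=(1-2\sigma)\pi_g+\sigma I\ \ge\ 2\mu I.$$
In the frame rotating at speed $\omega$, the system is therefore periodic with mean matrix $-M$. Let $\Omega\to\infty$ through multiples of $2\pi$. By averaging, the transition matrix over $[0,1]$ tends to $e^{-M}$. For large $\Omega$ it thus has an eigenvalue outside the unit circle, also modulo translations. The window means of $\pi_{g_{ij}}$ are at least $(2\mu-O(1/\Omega))I$, uniformly in $t$. ∎

We now look for a shape on which a slow rotation has a first-order effect. Fix a vertex $v$ and distinct real numbers $a_j$, $j\ne v$. Place all agents but $v$ on a line:
$$q_v(s)=(0,1),\qquad q_j(s)=(sa_j,0)\quad(j\ne v).\tag{4}$$
For $i\in\mathcal N_v$, put $r_i=k_{vi}/k_{iv}$, and let $Q(i)$ be the component of $\mathcal G-v$ containing $i$. On each component, let $(\nu_j)$ be the positive left null vector of the scalar Laplacian of that component, normalized to have sum one. Define
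$$\rho_i=\frac{1}{1+\sum_{j\in\mathcal N_v}r_j}\ \sum_{j\in\mathcal N_v\cap Q(i)}(r_i\nu_j-r_j\nu_i).\tag{5}$$

**Lemma 3.** *The family $A(s)=B_K(q(s))$ extends analytically to $s=0$. For small $|s|$, its eigenvalue $0$ is semisimple and its other eigenvalues have positive real part. Let $P(s)$ be the spectral projection at $0$. Then $\tau(s)=\operatorname{tr}(P(s)\mathbf J)$ is analytic in $s$ and in the gains, and*
$$\tau(0)=0,\qquad \tau'(0)=\sum_{i\in\mathcal N_v}a_i\rho_i .\tag{6}$$
*For fixed small $s\ne0$, the sum of the eigenvalues of $M(q(s),\omega,\sigma)$ near $0$ is*
$$\omega\,\tau(s)+O(\omega^2+|\sigma|),\tag{7}$$
*locally uniformly in the gains.*

*Proof.* Let $e_j$ be the standard basis of $\mathbb R^n$. For $i\in\mathcal N_v$, put $b_i=e_v-e_i$ and $c_i=k_{vi}e_v-k_{iv}e_i$. Sums over $i$ below run over $\mathcal N_v$. The matrix $S=\sum_ic_ib_i^\top$ is the Laplacian of the star at $v$, and $F=L_K-S$ is the Laplacian of the other edges. Listing the horizontal coordinates $\xi$ before the vertical coordinates $\eta$, we have
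$$A(s)=\begin{bmatrix}0&0\\0&F\end{bmatrix}+\sum_i\frac1{1+s^2a_i^2}\begin{bmatrix}1&sa_i\\sa_i&s^2a_i^2\end{bmatrix}\otimes c_ib_i^\top,\qquad \mathbf J=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.$$

In the equation $A(s)(\xi,\eta)=0$, the horizontal row at $i\in\mathcal N_v$ says that $b_i^\top(\xi+sa_i\eta)=0$. The remaining rows then reduce to $F\eta=0$. The nullity is therefore independent of $s$ and of the gains.

For $A(0)=\operatorname{diag}(S,F)$, zero is semisimple and the other eigenvalues have positive real part. Since the nullity is constant, both properties persist for small $s$, and no eigenvalue splits off from $0$. Thus $P$ is analytic, and (7) follows from (2). Also $\tau(0)=0$, because $P(0)=\operatorname{diag}(P_S,P_F)$ is block diagonal.

Let $\Theta$ be diagonal, with entries $a_i/k_{iv}$ on $\mathcal N_v$ and zero elsewhere. We have $Se_i=-c_i$ and $e_i^\top S=-k_{iv}b_i^\top$. So both off-diagonal blocks of $A'(0)$ equal $\sum_ia_ic_ib_i^\top=S\Theta S$, and its diagonal blocks vanish. Formula (2) gives
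$$\tau'(0)=\operatorname{tr}P'_{12}(0)-\operatorname{tr}P'_{21}(0)=\operatorname{tr}\Big(P_F\big[S\Theta(I-P_S)-(I-P_S)\Theta S\big]\Big).$$

Let $\chi$ be the indicator vector of $\{v\}\cup\mathcal N_v$. Let $w$ be the probability vector on this set with $w_i=r_iw_v$. Then $P_S$ equals $\chi w^\top$ on this set and the identity elsewhere, so
$$S\Theta(I-P_S)=\sum_ia_i(e_i-r_ie_v)(e_i-w)^\top,\qquad (I-P_S)\Theta S=\sum_ia_i(e_i-w_i\chi)(e_i-e_v)^\top .$$
The matrix $P_F$ has the block $\mathbf 1\nu^\top$ on each component of $\mathcal G-v$ and the block $1$ at $v$. With $j$ ranging over $\mathcal N_v\cap Q(i)$, it follows that
$$(e_i-w)^\top P_F(e_i-r_ie_v)=\nu_i+w_i-\nu_i\sum_jw_j,$$
$$(e_i-e_v)^\top P_F(e_i-w_i\chi)=\nu_i+w_i-w_i\sum_j\nu_j .$$
The difference is $\rho_i$, which proves (6). ∎

On a complete graph an unstable mode can be written down exactly. From here on, $\theta=2\pi/n$ and $\zeta=e^{\mathrm i\theta}$.

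**Lemma 4.** *Let $\mathcal G$ be the complete graph on $\mathbb Z_n$, $n\ge3$, with $k_{j,j+r}=k(1+\varepsilon\sin r\theta)$ and $0<\varepsilon<1$. Put $q_j=\zeta^j$ and $\Gamma=nk\varepsilon/2$. Then $M(q,\omega,\sigma)$ has a negative eigenvalue whenever*
$$n^2k^2\sigma(1-\sigma)+(\omega-\Gamma\sigma)\big(\omega-\Gamma(1-\sigma)\big)<0.\tag{8}$$

*Proof.* We have $\lambda:=\sum_rk_{j,j+r}(1-\zeta^r)=nk-\mathrm i\Gamma$. For $z\in\mathbb C$, $B_K(q)(zq)=\mathrm i\lambda(\operatorname{Im}z)\,q$ and $L_K(zq)=\lambda zq$. So $M$ preserves the real plane $\mathbb Cq$. In the coordinates $(\operatorname{Re}z,\operatorname{Im}z)$ it acts by
$$\begin{bmatrix}nk\sigma&\Gamma(1-\sigma)-\omega\\ \omega-\Gamma\sigma&nk(1-\sigma)\end{bmatrix},$$
whose determinant is the left side of (8). ∎

### C. Travelling waves on a ring

To match (1) in $n$ and $kT$ simultaneously, we let the shape vary. The error will be close to a regular polygon. A short wave travelling around it will excite every bearing while dissipating very little. We prescribe the angle between each bearing and the error on its edge, solve for the error, and recover the trajectory last. Treating the excitation as an adversary's control is in the spirit of [12].

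**Lemma 5.** *There are absolute constants $\mu_0,C>0$ with the following property. Let $\mathcal G$ be the ring on $\mathbb Z_n$, $n\ge4$, and let $k,T>0$ and $0<\mu\le\mu_0$. For some $\varepsilon\in(0,1)$ with*
$$\varepsilon\le\frac{C\sqrt\mu}{n(1+kT)},$$
*the gains $k_{j,j+1}=k_+:=k(1+\varepsilon)$ and $k_{j+1,j}=k_-:=k(1-\varepsilon)$ admit a destabilizing $(T,\mu)$-BPE trajectory.*

*Proof.* Rescale time so that $T=2\pi$, keeping $kT$ fixed. Let $\varphi>0$, and assume that $h:=\varphi(1+k)$ is at most a sufficiently small absolute constant $h_0$. All implied constants below are absolute. In particular, they are uniform in $n$, $k$ and $\varepsilon\in[0,1)$. Put
$$\vartheta(t)=\varphi(1+\cos t),\qquad \gamma=\tfrac12(1-e^{2\mathrm i\vartheta})=-\mathrm i\vartheta+O(\varphi^2).$$
In complex notation $\pi_gz=\frac12(z-g^2\bar z)$. Hence
$$\pi_gz=\gamma z\qquad\text{when }g=e^{\mathrm i\vartheta}z/|z|.\tag{9}$$

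Let $\beta=\theta\lfloor n/2\rfloor$. Since $n\ge4$, we have $\cos\theta\ge0$, $\cos\beta\le0$ and $\sin\beta\ge0$. On continuous $2\pi$-periodic complex functions, with the supremum norm, define
$$(ZX)(t)=\zeta X(t-\beta),\qquad N=(1-Z)(k_+-k_-Z^{-1})=2k-k_+Z-k_-Z^{-1}.$$
Then $Z^n=1$, $Z$ is unitary in $L^2$, and $\|N\|\le4k$.

*Step 1: the wave profile.* We construct $\Lambda\in\mathbb C$ and periodic functions $X,E$ with
$$\dot X+\Lambda X=(k_+-k_-Z^{-1})(\gamma E),\qquad E=(Z-1)X.\tag{10}$$
On the set $\{E:\langle E\rangle=1,\ \|E-1\|\le1/2\}$, consider the map
$$E\mapsto1-\partial^{-1}\big[N(\gamma E)+\Lambda(E)E\big],\qquad \Lambda(E)=-\langle N(\gamma E)\rangle,$$
where $\partial^{-1}$ is the primitive of mean zero. The bracket has mean zero, and both its norm and its Lipschitz constant are $O(k\varphi)$. The map is therefore a contraction of this set.

Its fixed point satisfies $\dot E+\Lambda E=-N(\gamma E)$, with $E=1+O(h)$ and $\Lambda=O(h)$. Substituting these estimates back gives
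$$\gamma E=-\mathrm i\vartheta+O(\varphi h),\qquad E=1+\mathrm i\varphi\,N(\sin)+O(h^2).\tag{11}$$

Moreover $\Lambda=-(2k-k_+\zeta-k_-\bar\zeta)\langle\gamma E\rangle$. The first factor has positive real part, and $\langle\gamma E\rangle\ne0$ by (11). Thus $0<|\Lambda|<1$, and $\partial+\Lambda$ is invertible on periodic functions. Define $X$ by the first equation of (10). Applying $Z-1$ to that equation and using uniqueness gives the second.

Taking means in the second equation gives $\langle X\rangle=1/(\zeta-1)$. On functions of mean zero, $(\partial+\Lambda)^{-1}$ is bounded uniformly for small $\Lambda$, so $X-\langle X\rangle=O(h)$. Consequently
$$X+ZX=\frac{\zeta+1}{\zeta-1}+O(h)=-\mathrm i\cot(\pi/n)+O(h).\tag{12}$$

Now set
$$x_j(t)=e^{\Lambda t}(Z^jX)(t),\qquad g_j(t)=e^{\mathrm i\vartheta(t-j\beta)}\,\frac{x_{j+1}-x_j}{|x_{j+1}-x_j|}.$$
The differences $x_{j+1}-x_j=e^{\Lambda t}Z^jE$ do not vanish. By (9) and (10),
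$$\dot x_j=k_+\pi_{g_j}(x_{j+1}-x_j)-k_-\pi_{g_{j-1}}(x_j-x_{j-1}).$$
This is (3) along any trajectory with bearings $g_{j,j+1}=g_j$.

*Step 2: growth.* Multiply the first equation of (10) by $\bar X$ and take the real part of the mean. Since $k_+X-k_-ZX=-kE+k\varepsilon(X+ZX)$ and $\operatorname{Re}\gamma=\sin^2\vartheta$,
$$\operatorname{Re}\Lambda\,\langle|X|^2\rangle=-k\langle|E|^2\sin^2\vartheta\rangle+k\varepsilon\operatorname{Re}\big\langle\overline{(X+ZX)}\,\gamma E\big\rangle .$$
Using $|E|\le3/2$, (11), (12) and $\cot(\pi/n)\ge1$, we obtain
$$\operatorname{Re}\Lambda\,\langle|X|^2\rangle\ \ge\ -9k\varphi^2+\tfrac12k\varepsilon\varphi\cot(\pi/n).\tag{13}$$
Choose $\varepsilon=20\varphi\tan(\pi/n)$, which is less than $1$ for small $h_0$. Then $\operatorname{Re}\Lambda>0$, and the differences $x_{j+1}-x_j$ grow exponentially.

*Step 3: excitation.* We have $\arg g_j(t)=j\theta+t\operatorname{Im}\Lambda+\psi(t-j\beta)$, where $\psi=\vartheta+\arg E$. By (11),
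$$\psi(t)=\varphi+\alpha_1\sin t+\alpha_2\cos t+O(h^2),$$
with
$$\alpha_1=2k\varphi(1-\cos\theta\cos\beta)\ge2k\varphi,\qquad \alpha_2=\varphi+2k\varepsilon\varphi\cos\theta\sin\beta\ge\varphi .$$
The amplitude of this sinusoid lies between $h/2$ and $O(h)$.

The functions $1,t,\sin t,\cos t$ are linearly independent on $[0,2\pi]$. So on every window the mean square distance from $\arg g_j$ to any constant is at least $ch^2$, with $c>0$ absolute. On the same window, $\arg g_j$ varies by only $O(h)$.

For a unit vector $e^{\mathrm ia}$ we have $|\pi_{g_j}e^{\mathrm ia}|^2=\sin^2(\arg g_j-a)$. After changing $a$ by a multiple of $\pi$, the argument of the sine stays in $[-3\pi/4,3\pi/4]$, where $\sin^2z\ge z^2/12$. The window mean of $\pi_{g_j}$ is therefore at least $c_0h^2I$, with $c_0=c/12$.

*Step 4: closing the polygon.* Up to a common rotation, $g_j=\zeta^j+O(h)$. Viewing the $g_j$ as real vectors, we get
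$$g_{\rm av}:=\tfrac1n\sum_jg_j=O(h),\qquad G:=\tfrac1n\sum_jg_jg_j^\top=\tfrac12I+O(h).$$
The lengths $\ell_j=1-g_j^\top G^{-1}g_{\rm av}=1+O(h)$ satisfy $\sum_j\ell_jg_j=0$. Hence $p_0=0$, $p_{j+1}=p_j+\ell_jg_j$ defines an admissible trajectory with bearings $g_j$. It is periodic in the frame rotating at speed $\operatorname{Im}\Lambda$, so it is destabilizing by Step 2.

Finally, take $\mu_0=c_0h_0^2$ and $h=\sqrt{\mu/c_0}$. The trajectory is $(T,\mu)$-BPE by Step 3, and $\varepsilon=20h\tan(\pi/n)/(1+k)$ has the stated size. ∎

## IV. GAIN MARGIN OF BEARING-ONLY FORMATION CONTROL

Consider agents $\dot p_i=v_i$ and a desired trajectory $p^*(t)$, with $v_i^*=\dot p_i^*$.

**Assumption 1.** The graph is connected and undirected, and each agent measures the bearings of all its neighbors in a common frame.

**Assumption 2.** The desired trajectory is admissible, and the gains $k_{ij}>0$ are constant.

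### A. The control law with unequal gains

The law of [3], with one gain for each end of each edge, is
$$v_i=v_i^*-\sum_{j\in\mathcal N_i}k_{ij}\,\pi_{g_{ij}}\,p^*_{ij}.\tag{14}$$
Since $\pi_{g_{ij}}p_{ij}=0$, the error $\tilde p=p-p^*$ obeys $\dot{\tilde p}=-B_K(p)\tilde p$. We say that $K$ *stabilizes* $p^*$ if the origin is uniformly locally exponentially stable for the centered part of $\tilde p$.

**Problem 1.** Determine the *gain margin* $\varepsilon^*=\varepsilon^*(\mathcal G,k,T,\mu)$. This is the supremum of those $\varepsilon\in[0,1)$ for which every pattern with $|k_{ij}-k|\le\varepsilon k$ stabilizes every $(T,\mu)$-BPE desired trajectory.

By rescaling time, $\varepsilon^*$ depends on $k$ and $T$ only through $kT$.

**Lemma 6.** *If the centered part of (3) along $p^*$ is uniformly exponentially stable, then $K$ stabilizes $p^*$. If $p^*$ is destabilizing for $K$, then the origin is unstable in the sense of Lyapunov for the centered part of $\tilde p$.*

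*Proof.* The centered error $\delta$ evolves by the centered part of $-B_K(p^*+\delta)\delta$. The desired edge lengths are bounded below. So this field is smooth in $\delta$ near $0$, and it differs from the centered part of $-B_K(p^*)\delta$ by $O(\|\delta\|^2)$, uniformly in $t$. The first claim is then stability by linearization.

In the second case, the system is periodic in a rotating frame and has a Floquet multiplier of modulus greater than one. An equilibrium with such a multiplier is unstable [15, Ch. 13]. ∎

### B. The order of the margin

**Theorem 1.** *Under Assumptions 1–2, $\varepsilon^*\ge\varepsilon_0$, with $\varepsilon_0$ given by (1). If $|k_{ij}-k|\le\varepsilon k$ with $\varepsilon<\varepsilon_0$, then along any $(T,\mu)$-BPE trajectory the centered part of (3) decays at rate at least $2\Delta k\varepsilon_0(\varepsilon_0-\varepsilon)$.*

*Proof.* Along (3),
$$\frac{d}{dt}\frac{\|\delta\|^2}2=-\sum_{\{i,j\}\in\mathcal E}(k_{ij}\delta_i-k_{ji}\delta_j)^\top\pi_{g_{ij}}(\delta_i-\delta_j).$$
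Separate the nominal gain from the mismatch, and use $\sum_{\mathcal E}(\|\delta_i\|+\|\delta_j\|)^2\le2\Delta\|\delta\|^2$. With $u$ as in Lemma 1, this gives
$$\frac d{dt}\ln\|\delta\|\le-ku^2+k\varepsilon\sqrt{2\Delta}\,u .$$
Lemma 1 with $\bar k=2k$ gives $\bar u\ge\sqrt{2\Delta}\,\varepsilon_0$. Therefore
$$\ln\frac{\|\delta(t+T)\|}{\|\delta(t)\|}\le-kT\bar u\big(\bar u-\varepsilon\sqrt{2\Delta}\big)\le-2\Delta kT\varepsilon_0(\varepsilon_0-\varepsilon).$$
The coefficients of (3) are bounded, so the decay is uniform. Lemma 6 completes the proof. ∎

**Theorem 2.** *Under Assumptions 1–2, the following hold for all $d\ge2$ and $k,T>0$.*

*1) If $\mathcal G$ contains a cycle, there is a constant $C_{\mathcal G}$, depending only on $\mathcal G$, such that $\varepsilon^*\le C_{\mathcal G}\sqrt\mu/(1+kT)$ for $0<\mu\le1/4$.*

*2) There are absolute constants $\mu_0,C>0$ such that $\varepsilon_0\le\varepsilon^*\le C\varepsilon_0$ for $0<\mu\le\mu_0$, on every ring and every complete graph with $n\ge3$.*

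*Proof.* 1) Normalize $k=1$. Take an edge $\{v,i\}$ on a cycle. Set $k_{vi}=1+\varepsilon$ and all other gains equal to $1$. The component $Q(i)$ contains $\ell\ge2$ neighbors of $v$, and $\nu$ is uniform on it. By (5),
$$\rho_i=\frac{(\ell-1)\,\varepsilon}{|Q(i)|\,(1+|\mathcal N_v|+\varepsilon)} .$$
By (6), we can therefore choose distinct $a_j$ such that $\partial_\varepsilon\partial_s\tau\ne0$ at $s=\varepsilon=0$.

The function $\tau$ vanishes for $s=0$. It also vanishes for $\varepsilon=0$, since $P(s)$ is then symmetric and $\mathbf J$ is skew. Thus $\tau$ equals $s\varepsilon$ times an analytic function that is nonzero at the origin. Fix a small $s$ of the appropriate sign, so that $\tau\le-c_1\varepsilon$ for all small $\varepsilon\ge0$.

By (7), the eigenvalues of $M(q(s),\omega,\sigma)$ near $0$ have sum at most
$$-c_1\varepsilon\omega+C_1(\omega^2+\sigma)$$
for all small $\varepsilon,\omega,\sigma\ge0$. The constants $c_1,C_1>0$ and the meaning of "small" depend only on $\mathcal G$.

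If $T\ge1$, take $\sigma=0$ and $\omega=4\sqrt\mu/T$. If $T<1$, take $\sigma=2\mu$ and $\omega=\sqrt\mu$. In both cases $\sigma\le2\omega^2$ and $\omega\le8\sqrt\mu/(1+T)$. For $\varepsilon=4C_1\omega/c_1$ the sum is negative, so some eigenvalue has negative real part. Lemmas 2 and 6 give $\varepsilon^*\le\varepsilon$.

This proves the claim when $\sqrt\mu/(1+T)$ is below a constant depending on $\mathcal G$. Otherwise it follows from $\varepsilon^*\le1$ by enlarging $C_{\mathcal G}$.

2) On a ring, $\varepsilon_0=\sqrt\mu\,\sin(\pi/n)/(1+8kT)$. So Lemmas 5 and 6 settle the rings with $n\ge4$. The ring with $n=3$ is complete.

On a complete graph, $\varepsilon_0\ge\sqrt{\mu/2}/(1+4nkT)$. It therefore suffices to show that, for $\mu\le1/8$,
$$\varepsilon^*\le\varepsilon:=12\sqrt\mu\,\min\{1,\,1/(nkT)\}.$$
We may assume $\varepsilon<1$ and use the gains of Lemma 4.

If $nkT\ge1$, take $\sigma=0$ and $\omega=4\sqrt\mu/T$. Then $0<\omega<\Gamma=6\sqrt\mu/T$, so (8) holds.

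If $nkT<1$, take $\sigma=2\mu$ and $\omega=\Gamma/2$. Then (8) reads $\varepsilon(1-2\sigma)>4\sqrt{\sigma(1-\sigma)}$, which holds because $6\sqrt\mu>4\sqrt{2\mu}$.

In both cases Lemmas 2 and 6 apply. ∎

**Remark 1.** On a graph with a cycle, tolerating a mismatch $\varepsilon$ for all references of a given level $\mu\le1/4$ requires $\mu\ge\varepsilon^2(1+kT)^2/C_{\mathcal G}^2$. Lowering the gain cannot remove this requirement. The references in item 1) are rigidly moving shapes, hence relaxed bearing rigid in the terminology of [3]. For $kT\ge1$ they rotate uniformly. For $kT<1$ they also carry a fast angular oscillation.

**Remark 2.** The ring construction also limits the convergence rate under equal gains. Put $\varepsilon=0$ in (13) and use $\langle|X|^2\rangle\ge|\zeta-1|^{-2}=1/\lambda_2$. This gives $\operatorname{Re}\Lambda\ge-9k\varphi^2\lambda_2$. In the original time scale, some solution of (3) thus decays at rate at most $Ck\mu\lambda_2/(1+kT)^2$. Hence, for $n\ge4$ and $\mu\le\mu_0$, the rate given by Theorem 1 at $\varepsilon=0$ is optimal on rings up to an absolute constant.

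### C. Gains that work at every level of excitation

**Theorem 3.** *Under Assumptions 1–2, a gain pattern stabilizes every BPE desired trajectory if and only if it is balanced. If it is not balanced, there is a planar configuration $q$ of distinct points such that $p_i^*(t)=R(\omega t)q_i$ is unstable for all sufficiently small $\omega>0$. In particular, $\varepsilon^*=1$ on every tree.*

*Proof.* Let $K$ be balanced with weights $m_i$. Along (3), the centroid $x_c=\sum_im_ix_i/\sum_im_i$ is constant. The function $V=\frac12\sum_im_i\|x_i-x_c\|^2$ is comparable to $\|\delta\|^2$, and
$$\dot V=-\sum_{\{i,j\}\in\mathcal E}m_ik_{ij}\|\pi_{g_{ij}}(x_i-x_j)\|^2\le-c\,u^2V$$
for some $c>0$. By Lemmas 1 and 6, $K$ stabilizes every BPE trajectory.

For the converse, suppose that all the $\rho_i$ in (5) vanish at some vertex $v$. Then each component $Q$ of $\mathcal G-v$ has a number $\kappa_Q>0$ with $r_i=\kappa_Q\nu_i$ on $\mathcal N_v\cap Q$. Put $m_v=1$ and $m_j=\kappa_Q\nu_j$ for $j\in Q$. Then $m_ik_{iv}=m_vk_{vi}$ for all $i\in\mathcal N_v$.

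In the notation of Lemma 3, this gives $m^\top S=0$, and $m^\top F=0$ holds by construction. So $m$ is the positive left null vector of $L_K$, which is unique up to scale. That vector is therefore in detailed balance on all edges at $v$. If this happened at every vertex, $K$ would be balanced.

Hence, if $K$ is not balanced, some $\rho_i$ is nonzero at some vertex $v$. Choose distinct $a_j$ with $\tau'(0)\ne0$, and then a small $s\ne0$ with $\tau(s)<0$. By (7), $M(q(s),\omega,0)$ has an eigenvalue with negative real part for all small $\omega>0$. Apply Lemma 2 with $\mu=1/4$ and $T=2/\omega$, and then Lemma 6.

The last assertion holds because every pattern on a tree is balanced. ∎

**Remark 3.** By Lemma 3, all solutions of (3) are bounded when the shape in Theorem 3 is held at rest. The instability is caused by the motion that supplies the excitation. It is thus different from the static instability found in [8].

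## V. AN EXPLICIT EXAMPLE

Take four agents at the corners of a square, with all six edges present. Each agent uses the gain $k(1+\varepsilon)$ for its counterclockwise neighbor, $k(1-\varepsilon)$ for its clockwise neighbor, and $k$ for the opposite corner. This is the pattern of Lemma 4 with $n=4$. By (8) with $\sigma=0$, uniform counterclockwise rotation is unstable whenever
$$0<\omega<2k\varepsilon .$$
At the speed $\omega=\pi/6$ used in the simulations of [3], and with $k=10$, a mismatch of $3\%$ is enough, although every bearing is persistently exciting.

Now delete edges until a spanning tree remains, keeping the other gains and the reference unchanged. By Theorem 3, the formation becomes locally exponentially stable up to translation. With unequal gains, adding the edges that make a formation bearing rigid can therefore destroy its stability.

## VI. CONCLUSION

For the constant-gain law (14), detailed balance is the exact condition under which every BPE formation is locally stabilized. On any graph with a cycle and for $\mu\le1/4$, the tolerance to arbitrary gain mismatch is of order $\sqrt\mu/(1+kT)$. For small $\mu$, its dependence on the number of agents has also been determined on rings and complete graphs. It remains open to find a graph invariant that gives the margin up to an absolute constant on all graphs. It is also open whether time-varying matrix gains such as those of [6] can enlarge it.

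## REFERENCES

[1] K.-K. Oh, M.-C. Park and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, 2015.

[2] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Automat. Control*, vol. 61, no. 5, 2016.

[3] Z. Tang, R. Cunha, T. Hamel and C. Silvestre, "Bearing-only formation control under persistence of excitation," arXiv:2009.00209, 2020.

[4] Z. Tang, R. Cunha, T. Hamel and C. Silvestre, "Relaxed bearing rigidity and bearing formation control under persistence of excitation," *Automatica*, vol. 141, 110289, 2022.

[5] Z. Tang, R. Cunha, T. Hamel and C. Silvestre, "Formation control of a leader-follower structure in three dimensional space using bearing measurements," *Automatica*, vol. 128, 109567, 2021.

[6] T. Bouazza, Z. Tang, S. Berkane and T. Hamel, "Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation," arXiv:2609.19106, 2026.

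[7] S. Zhao and D. Zelazo, "Bearing-based formation stabilization with directed interaction topologies," *Proc. IEEE Conf. Decision and Control*, 2015.

[8] Z. Sun, S. Zhao and D. Zelazo, "Characterizing bearing equivalence in directed graphs," arXiv:2303.05576, 2023.

[9] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Automat. Control*, vol. 61, no. 10, 2016.

[10] "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

[11] A. Loría and E. Panteley, "Uniform exponential stability of linear time-varying systems: revisited," *Systems & Control Letters*, vol. 47, 2002.

[12] Y. Chitour, P. Mason and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," *SIAM J. Control Optim.*, vol. 59, 2021.

[13] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

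[14] F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.

[15] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, 1955.
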